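# Minimizing the Average Cost of Recovery in Finite Models: Sharp Bounds for Finite-Memory Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite Markov control process that repeatedly leaves a safe set and must be brought back to it. The policy inside the set is fixed, and the cost of each excursion is discounted by a factor $\alpha$ per step from the moment the excursion begins. The criterion is the long-run average cost per excursion. Good strategies may have to track the age of the current excursion, and we ask how much memory this takes. For costs in $[0,1]$ we show that the worst-case loss of the best deterministic strategy with $m$ memory states is of order $\alpha^{m-1}/(1-\alpha)$. With randomization it is of order $\alpha^{m-1}/(1-\alpha^m)$. Both estimates are two-sided, with absolute but unoptimized constants. Besides finiteness, we assume only that the safe set is left, and can be regained, almost surely.

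## 1. Introduction

Steering a Markov control process into a target set at least expected cost is a classical problem; see [3, 15]. Chatterjee, Cinquemani, Chaloulos and Lygeros [6] treated a discounted version as a way of designing *recovery strategies*, which take over whenever the state escapes from a safe set $K$. They showed that a deterministic stationary policy $f_\star^\infty$ minimizes the cost of a single excursion. Since $K$ is not absorbing, excursions recur. For this reason [6, §6] introduced the *average cost of recovery*, the long-run mean of the excursion costs, with the discounting restarted at every exit from $K$. There it is estimated for $f_\star^\infty$, but it is not optimized.

It is natural to ask what it takes to minimize this quantity. The policy $f_\star^\infty$ ignores where the state re-enters $K$, although that point influences the next excursion, and its average cost can exceed the minimum by an arbitrarily large factor (Remark 5.7). A better strategy must weigh the present cost, which is discounted, against the consequences of re-entry, which are not. The exchange rate between the two is $\alpha^t$, where $t$ is the age of the excursion. The controller therefore needs a clock, and a finite controller can only have an imperfect one. How much is lost with $m$ memory states?

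The closest earlier work concerns sums of criteria with different time preferences. Krass, Filar and Sinha [11] combined discounted and average rewards. Feinberg and Shwartz [10] combined several discount factors and showed that finite models admit optimal Markov policies that are eventually stationary. Algorithms and memory bounds for such counting policies appear in [7] and, recently, in [4]; see [8] for counters in finite-horizon problems. In our setting, counting to $m-1$ and then acting stationarily loses at most $\alpha^{m-1}/(1-\alpha)$ for costs in $[0,1]$. To secure a given fraction of the cost range $1/(1-\alpha)$ in this way, the counter must grow without bound as $\alpha\uparrow1$. We are not aware of earlier work on minimizing the average cost of recovery, or of sharp bounds for randomized memory under criteria of this kind.

In this article we determine the worst-case loss over finite models, up to absolute constants, simultaneously in $\alpha$ and $m$. The counter has the best possible order among deterministic strategies. Randomization improves on it by a factor of order $\min\{m,1/(1-\alpha)\}$. In particular, $O(1/\varepsilon)$ memory states bring the loss below a fraction $\varepsilon$ of the cost range, whatever the discount factor and the size of the model.

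Our controller stores a rounded estimate of $\alpha^t$. It rounds at random, so as to preserve the expected discounted cost still to be paid. Keeping such a promise is a standard device in repeated games [1] and multi-objective synthesis [9], and randomized counting goes back to Morris [13]. The difficulty here is that rounding takes place at every step, and there is no bound on the number of steps. We overcome it with a grid that adapts to the curvature of a smoothed value function, and with a potential that pays for all the roundings together. The lower bound is related to the extremal property of the Erlang law found by Aldous and Shepp [2]; see also [14] and, in discrete time, [16].

In §2 we describe the model and the strategies. In §3 we state the main results and reduce their upper bounds to a problem about one excursion. The randomized controller is built in §4, and §5 gives a seven-state example that attains both bounds. Some open directions are listed in §6, and the main estimate for the controller is proved in the Appendix.

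## 2. Preliminaries

We write $a\wedge b=\min\{a,b\}$. For the standard facts about finite Markov control processes used below, see [15].

**2.1. Definition.** A *recovery model* consists of:

- a state space $X$, action sets $A(x)$ and a transition law $Q$;
- a nonempty safe set $K\subsetneq X$, with complement $Y:=X\smallsetminus K$;
- a deterministic stationary policy $g$ on $K$;
- a cost-per-stage $c(x,a)\in[0,\tilde c]$ for $x\in Y$, where $\tilde c>0$;
- a discount factor $\alpha\in\,]0,1[$.

Let $\tau:=\inf\{t\ge0\mid x_t\in K\}$. A policy is *proper* if $\tau<\infty$ almost surely from every initial state.

**2.2. Assumption.**

1. The sets $X$ and $A(x)$ are finite.
2. Under $g$ the process leaves $K$ almost surely, from every point of $K$.
3. A proper policy exists.

By finiteness, some stationary policy then has $\mathsf E_x[\tau]<\infty$ for all $x$. For $x\in K$, let $R(\cdot|x)$ be the law of the first state in $Y$ under $g$, and put $Rv(x):=\sum_yR(y|x)v(y)$.

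Start in $Y$. Let $\tau_0=0$, and let $\tau_1,\tau_2,\dots$ be the successive times of entry into $K$ and exit from $K$. A *recovery strategy* is a policy, possibly randomized and history-dependent, that agrees with $g$ on $K$ and makes every $\tau_i$ almost surely finite. Following [6, §6], with a limit superior in place of the limit, define

$$
C_i:=\sum_{t=\tau_{2i}}^{\tau_{2i+1}-1}\alpha^{t-\tau_{2i}}c(x_t,a_t),\qquad W(\pi,x):=\limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\mathsf E^\pi_x[C_i].
$$

Let $W^\star(x)$ be the infimum of $W(\pi,x)$ over all recovery strategies.

**2.3. Definition.** An *$m$-state policy* has a memory $j_t\in\{1,\dots,m\}$ and is given by three stochastic kernels:

$$
j_0\sim\iota(\cdot|x_0),\qquad a_t\sim\varphi(\cdot|x_t,j_t),\qquad j_{t+1}\sim\psi(\cdot|x_t,j_t,a_t,x_{t+1}).
$$

It is *deterministic* if all three kernels are point masses.

These are the stochastic-update strategies of [5]. The kernels may depend on the model. The update reads the last transition, so the meaning of a memory label may vary with the state.

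Throughout, $d:=\lfloor1/(1-\alpha)\rfloor$. Since $\alpha\ge1-1/d$, we have

$$
(1-\alpha)d\ge\tfrac12,\qquad \alpha^{d-1}\ge1/e. \tag{2.4}
$$

## 3. The Minimal Average Cost of Recovery

Our main result is the following.

**3.1. Theorem.** *Let $\alpha\in\,]0,1[$ and $m\ge1$.*

*(i) Under Assumption 2.2 there is an $m$-state recovery strategy $\pi$ such that*

$$
W(\pi,x)-W^\star(x)\le2^{28}\,\tilde c\,\frac{\alpha^{m-1}}{1-\alpha^m}\qquad\forall\,x\in Y.
$$

*(ii) There is a model satisfying Assumption 2.2, with seven states, at most two actions per state and $\tilde c=1$, in which every $m$-state recovery strategy $\pi$ has*

$$
W(\pi,x)-W^\star(x)\ge10^{-6}\,\frac{\alpha^{m-1}}{1-\alpha^m}\qquad\forall\,x\in Y.
$$

Its deterministic counterpart is simpler.

**3.2. Theorem.** *Let $\alpha\in\,]0,1[$ and $m\ge1$.*

*(i) Under Assumption 2.2 some deterministic $m$-state recovery strategy has $W(\pi,\cdot)-W^\star\le\tilde c\,\alpha^{m-1}/(1-\alpha)$ on $Y$.*

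*(ii) In the model of Theorem 3.1(ii), every deterministic $m$-state recovery strategy has $W(\pi,\cdot)-W^\star\ge10^{-4}\alpha^{m-1}/(1-\alpha)$ on $Y$.*

The ratio $(1-\alpha)\alpha^{m-1}/(1-\alpha^m)$ is at most $1/m$ and tends to $1/m$ as $\alpha\uparrow1$. This gives the next statement.

**3.3. Corollary.** *Under Assumption 2.2, $\lceil2^{28}/\varepsilon\rceil$ memory states suffice for a loss of at most $\varepsilon\tilde c/(1-\alpha)$. Any number of states that suffices for all such models and all $\alpha$ is at least $10^{-6}/\varepsilon$. If $\varepsilon<10^{-4}$, no number independent of $\alpha$ suffices for deterministic strategies.*

**3.4. Remark.** The theorems identify orders of magnitude. The constant $2^{28}$ is far too large for numerical use, and we have not tried to reduce it.

### Reduction to a single excursion

In the rest of this section and in §4 we rescale the cost so that $\tilde c=1-\alpha$. Every excursion then costs at most $1$.

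Fix a terminal cost $h:K\to\mathbb R$ and an undiscounted running cost $\eta(x,a)>0$. For a *weight* $s\ge0$, put

$$
J(s,x):=\inf_{\pi\text{ proper}}\mathsf E_x^\pi\Bigl[\sum_{t<\tau}\bigl(s\alpha^tc(x_t,a_t)+\eta(x_t,a_t)\bigr)+h(x_\tau)\Bigr]. \tag{3.5}
$$

Thus $J(s,\cdot)=h$ on $K$. As a finite infimum of affine functions with slopes in $[0,1]$, the function $J(\cdot,x)$ is concave, nondecreasing and $1$-Lipschitz. We denote its right derivative by $J'$.

For $x\in Y$ define the discrepancy function

$$
D(s,x,a):=s\,c(x,a)+\eta(x,a)+\sum_yQ(y|x,a)J(\alpha s,y)-J(s,x).
$$

Conditioning on the first step gives $\min_aD(s,x,a)=0$. Among the minimizing actions choose one, $f(s,x)$, for which $D(\cdot,x,a)$ has the smallest right derivative at $s$. There are finitely many actions, so this derivative is $0$. That is,

$$
J'(s,x)=c(x,a)+\alpha\sum_yQ(y|x,a)J'(\alpha s,y)\qquad\text{for }a=f(s,x). \tag{3.6}
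$$

Call a policy *greedy* if every action that it takes at $x\in Y$ equals $f(s,x)$ for some $s\in[0,1]$. Its *regret at weight $s$* is

$$
\max_{x\in Y}\mathsf E_x\Bigl[\sum_{t<\tau}D(s\alpha^t,x_t,a_t)\Bigr].
$$

**3.7. Lemma.** *A policy with finite regret at weight $s$ is proper, and its cost in (3.5) equals $J(s,x)+\mathsf E_x\sum_{t<\tau}D(s\alpha^t,x_t,a_t)$. The stationary policy $f(0,\cdot)$ has regret at most $s$ at every weight $s$.*

*Proof.* Telescoping gives

$$
\mathsf E_x\Bigl[\sum_{t<\tau\wedge N}(s\alpha^tc+\eta)+J(s\alpha^{\tau\wedge N},x_{\tau\wedge N})\Bigr]=J(s,x)+\mathsf E_x\sum_{t<\tau\wedge N}D(s\alpha^t,x_t,a_t).
$$

The function $J$ is bounded on $[0,s]\times X$, and $\min\eta>0$. Hence finite regret implies $\mathsf E_x[\tau]<\infty$, and we may let $N\to\infty$.

The policy $f(0,\cdot)$ has zero regret at weight $0$, so $\mathsf E_x[\tau]<\infty$ under it. Its cost at weight $s$ is at most $J(0,x)+s\le J(s,x)+s$. The same identity now bounds its regret by $s$. ∎

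The next lemma passes from one excursion to the average over all of them. It needs no irreducibility.

**3.8. Lemma.** *Suppose that for every $h$ and $\eta$ there is a greedy $m$-state policy with regret at most $\varepsilon$ at weight $1$. Then for every $\varepsilon'>0$ one of these policies, restarted at each exit from $K$ and combined with $g$, is an $m$-state recovery strategy with $W(\pi,\cdot)\le W^\star+\varepsilon+\varepsilon'$ on $Y$.*

*Proof.* For $\theta\in\,]0,1[$, the contraction principle gives a unique $v_\theta:Y\to[0,1/(1-\theta)]$ with

$$
v_\theta(x)=\inf_{\pi\text{ proper}}\mathsf E_x^\pi\bigl[C_0+\theta Rv_\theta(x_\tau)\bigr].
$$

Let $\theta\uparrow1$ along a sequence on which $(1-\theta)v_\theta$ converges, say to $\rho$. Extend $\rho$ to $K$ as $R\rho$.

Iterating the equation for $v_\theta$ shows that $v_\theta(x)\le\sum_i\theta^i\mathsf E^\pi_x[C_i]$ for every recovery strategy $\pi$. The upper limit of Abel means is at most that of Cesàro means. Therefore $\rho\le W^\star$ on $Y$.

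Take $h=\theta Rv_\theta$. The infimum defining $v_\theta$ is unchanged if we require $\mathsf E_x[\tau]<\infty$. Indeed, switching to a fixed proper stationary policy at time $N$ changes the cost by $O(\mathsf P_x(\tau>N))$. We can therefore choose a constant $\eta\in\,]0,1]$ so small that

$$
v_\theta\le J(1,\cdot)\le v_\theta+1-\theta\quad\text{on }Y.
$$

Then $(1-\theta)J(s,x)\to\rho(x)$ uniformly in $s\in[0,1]$ and $x\in X$.

Multiply the equation $D(s,x,f(s,x))=0$ by $1-\theta$. It follows that $\rho(x)-\sum_yQ(y|x,a)\rho(y)$ tends to $0$ uniformly over greedy actions $a$. This difference takes only finitely many values. Hence it vanishes for every greedy action once $\theta$ is far enough along the sequence.

For such a $\theta$, let $\pi$ be the restarted policy. It is a recovery strategy by Lemma 3.7, and the starting points of its excursions form a Markov chain. Let $P$ be the transition matrix of this chain, $P^*$ the Cesàro limit of its powers, and $\bar C(x):=\mathsf E^\pi_x[C_0]$. The process $\rho(x_{t\wedge\tau})$ is a bounded martingale, so $P\rho=\rho$. Lemma 3.7 gives

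$$
\bar C+\theta Pv_\theta\le v_\theta+1-\theta+\varepsilon.
$$

Applying $P^*$, we obtain

$$
W(\pi,\cdot)=P^*\bar C\le(1-\theta)P^*v_\theta+1-\theta+\varepsilon\le\rho+\|(1-\theta)v_\theta-\rho\|_\infty+1-\theta+\varepsilon.
$$

The assertion follows on taking $\theta$ close to $1$. ∎

*Proof of Theorem 3.2(i).* Store $t\wedge(m-1)$. Use $f(\alpha^t,\cdot)$ while $t<m-1$, and $f(0,\cdot)$ afterwards. By Lemma 3.7 the regret at weight $1$ is at most $\alpha^{m-1}$. Now apply Lemma 3.8. There are only finitely many deterministic $m$-state strategies, so $\varepsilon'$ can be removed. Undoing the rescaling completes the proof. ∎

## 4. A Randomized Rounding Approach

The upper bound in Theorem 3.1 rests on an estimate in which $\alpha$ does not appear.

**4.1. Proposition.** *Suppose that Assumption 2.2 holds and $\tilde c=1-\alpha$. For all $h$ and $\eta>0$, all $s_0\in\,]0,1]$ and all $n\ge1$, there is a greedy $n$-state policy with regret at most $2^{25}s_0/n$ at weight $s_0$.*

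### Tangent lines

We first add some curvature to $J$. For $s>0$ and $r\ge0$, with $0\log0=0$, put

$$
F(r,x):=J(r,x)-r\log r,\qquad p(s,x):=J'(s,x)-1-\log s,
$$

$$
u(r;s,x):=F(s,x)+p(s,x)(r-s)-F(r,x),\qquad \mathrm{kl}(r,s):=r\log(r/s)-r+s.
$$

Thus $p(\cdot,x)$ is the right derivative of $F(\cdot,x)$, and it is strictly decreasing. The quantity $u(r;s,x)$ is the height at $r$ of the tangent at $s$ above the graph of $F$. The properties of $J$ give

$$
0\le\mathrm{kl}(r,s)\le u(r;s,x)\le\mathrm{kl}(r,s)+|r-s|. \tag{4.2}
$$

Let $x\in Y$ and $a=f(s,x)$. Combining $D(s,x,a)=0$, equation (3.6) and $\mathrm{kl}(\alpha r,\alpha s)=\alpha\,\mathrm{kl}(r,s)$, we get

$$
u(r;s,x)=D(r,x,a)+(1-\alpha)\mathrm{kl}(r,s)+\sum_yQ(y|x,a)\,u(\alpha r;\alpha s,y). \tag{4.3}
$$

Next we describe one rounding, at a fixed state $x$ that we omit from the notation. Suppose that $0<s^-<s\le s^+=s^-+\Delta$. Put

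$$
M:=p(s^-)-p(s^+),\qquad q:=\bigl(p(s)-p(s^+)\bigr)/M.
$$

Let $\hat s=s^-$ with probability $q$, and $\hat s=s^+$ otherwise. Then $\mathsf E[p(\hat s)]=p(s)$, so the mean tangent at $\hat s$ is parallel to the tangent at $s$. Hence there is a *rounding loss* $\lambda\ge0$, independent of $r$, such that

$$
\mathsf E[u(r;\hat s)]=u(r;s)+\lambda\quad\forall\,r\ge0,\qquad \lambda\le q(1-q)M\Delta. \tag{4.4}
$$

For the inequality, take $r=s$ and use $u(s;s^-)\le(1-q)M(s-s^-)$ and $u(s;s^+)\le qM(s^+-s)$.

### The controller

A *band* is an interval $]\sigma/2,\sigma]$ together with an integer $b\ge2^{11}$. To a band we attach a random variable $Z$ with density

$$
\zeta(z):=\frac{b(b+1)}{2b+1}\min\{z^{b-1},z^{-b-2}\},\qquad z>0.
$$

Direct integration gives $\mathsf E[Z]=1$ and $\operatorname{Var}Z=2/(b^2+b-2)\le2/b^2$. Define

$$
\Psi(s,x):=\mathsf E[u(sZ;s,x)],\qquad \chi(s,x):=\frac{b(b+1)}{\sigma^2}\Psi(s,x),\qquad \bar\Delta:=\frac{\sigma}{128b}.
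$$

The function $\chi$ is positive and measures the curvature of $F$ near $s$. The *meshes* of the band are the numbers $2^{-l}\bar\Delta$, $l\ge0$. Both ends of the band are multiples of every mesh.

Fix $k\ge1$. We use the $2k$ bands given by

$$
\sigma_i:=2^{-i}s_0,\qquad b_i:=2^{10+k-\lfloor i/2\rfloor},\qquad 0\le i<2k.
$$

The controller starts from the estimate $s_0$. At each time $t<\tau$ it proceeds as follows.

(a) If $s_t\le4^{-k}s_0$, it switches permanently to $f(0,\cdot)$. Otherwise it finds the band containing $s_t$.

(b) It takes the previous mesh $\Delta$, or $\bar\Delta$ if the band has just been entered. It halves $\Delta$ while $b\chi(s_t,x_t)\Delta>4$. It doubles $\Delta$ while $b\chi(s_t,x_t)\Delta<1$ and $\Delta<\bar\Delta$. Call the result $\Delta_t$.

(c) It rounds $s_t$ as above, at the state $x_t$, to one of the two adjacent multiples of $\Delta_t$. Call the result $\hat s_t$ and the rounding loss $\lambda_t$.

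(d) It stores the band, $\Delta_t$ and $\hat s_t$, and applies $f(\hat s_t,x_t)$. The next estimate is $s_{t+1}:=\alpha\hat s_t$.

The policy is greedy. A band that has been left is never revisited, because $s_{t+1}<\hat s_t\le\sigma$.

**4.5. Lemma.** *For each band, the following hold.*

*(i) At any given state $x\in Y$, at most $81b$ pairs $(\Delta_t,\hat s_t)$ can be stored.*

*(ii) From any initial state, the expected sum of $\lambda_t$ over the times spent in the band is at most $5124\,\sigma/b$.*

The proof is in the Appendix.

*Proof of Proposition 4.1.* If $n<2^{20}$, the policy $f(0,\cdot)$ suffices by Lemma 3.7. Otherwise choose $k\ge1$ with $2^{19+k}\le n<2^{20+k}$.

By Lemma 4.5(i), the number of records possible at a given state is at most

$$
1+81\sum_ib_i\le1+81\cdot2^{12+k}\le n.
$$

Label the records separately at each state. The update can decode the old label using $x_t$ and encode the new one using $x_{t+1}$. So the controller is an $n$-state policy.

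Let $r_t:=s_0\alpha^t$ be the true weight, and let $\tau'$ be the time of the switch in (a). For $t<\tau\wedge\tau'$, equations (4.3) and (4.4) give, conditionally on the past before the rounding at time $t$,

$$
\mathsf E\bigl[D(r_t,x_t,a_t)+u(r_{t+1};s_{t+1},x_{t+1})\bigr]\le u(r_t;s_t,x_t)+\lambda_t.
$$

We have $u\ge0$ and $u(r_0;s_0,x_0)=0$. Summing and using Lemma 4.5(ii), we get

$$
\mathsf E\sum_{t<\tau\wedge\tau'}D(r_t,x_t,a_t)+\mathsf E\bigl[u(r_{\tau'};s_{\tau'},x_{\tau'})\mathbf 1_{\{\tau'<\tau\}}\bigr]\le5124\sum_i\frac{\sigma_i}{b_i}\le16\cdot2^{-k}s_0,
$$

since $\sum_i\sigma_i/b_i\le3\cdot2^{-10-k}s_0$.

By Lemma 3.7, the expected discrepancy accumulated after the switch is at most $r_{\tau'}$. The elementary inequality $r\le\mathrm{kl}(r,s)+2s$, together with (4.2), gives

$$
r_{\tau'}\le u(r_{\tau'};s_{\tau'},x_{\tau'})+2\cdot4^{-k}s_0.
$$

The regret is therefore at most $17\cdot2^{-k}s_0\le2^{25}s_0/n$. ∎

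*Proof of Theorem 3.1(i).* Put $n:=m\wedge d$. Use $m-n$ states to count the first $m-n$ steps exactly, applying $f(\alpha^t,\cdot)$. Then start the policy of Proposition 4.1 with $s_0=\alpha^{m-n}$.

By (2.4), $\alpha^{m-n}\le e\,\alpha^{m-1}$ and $2n\ge(1-\alpha^m)/(1-\alpha)$. So the regret at weight $1$ is at most

$$
2^{26}e\,\frac{(1-\alpha)\alpha^{m-1}}{1-\alpha^m}.
$$

Since $e<4$, Lemma 3.8 with a small $\varepsilon'$ gives the assertion after we undo the rescaling. ∎

**4.6. Remark.** The construction also applies to the criterion of [10] with two discount factors. Consider a finite model with cost $\mathsf E\sum_t(\alpha_1^tc_1+\alpha_2^tc_2)$, where $0<\alpha_2<\alpha_1<1$ and $0\le c_2\le\tilde c$. Add a constant to make $c_1$ positive, and at each step send the process to a one-point set $K$ with probability $1-\alpha_1$. This is problem (3.5) with $\eta=c_1$, $h=0$ and $\alpha=\alpha_2/\alpha_1$. Hence some $m$-state policy is within $2^{28}\tilde c\,\alpha^{m-1}/(1-\alpha^m)$ of the optimum from every state, whatever $c_1$ may be.

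## 5. An Example Attaining the Bounds

In this section $\tilde c=1$. The example is a faulty machine. The operator may repair it, or wait in the hope that it returns to service by itself. In the second case the repair has to be made during the next breakdown.

Let $Y=\{\mathsf w,\mathsf r,\mathsf b_0,\mathsf b_1\}$ and $K=\{\mathsf k_0,\mathsf k_1,\mathsf k_2\}$. Inside $K$ the moves are $\mathsf k_0\to\mathsf b_0$, $\mathsf k_1\to\mathsf b_1$ and $\mathsf k_2\to\mathsf w$. Outside $K$ they are as follows.

| State | Action | Cost | Next state |
|---|---|---|---|
| $\mathsf w$ | wait | 0 | $\mathsf w$ with probability $z$, otherwise $\mathsf k_1$ |
| $\mathsf w$ or $\mathsf r$ | repair | 1 | $\mathsf r$ with probability $\alpha$, otherwise $\mathsf k_0$ |
| $\mathsf b_0$ | restart | 0 | $\mathsf k_2$ |
| $\mathsf b_1$ | repair | 1 | $\mathsf b_1$ with probability $\alpha$, otherwise $\mathsf k_2$ |

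The parameter $z\in\,]0,1[$ is fixed by

$$
n:=m-1+d,\qquad \Gamma:=\frac{2\alpha^{1-n}}{1+\alpha},\qquad 1-z:=\frac{1-\alpha}{\Gamma-\alpha}.
$$

Thus $\Gamma=(1-z\alpha)/(1-z)>1$. Every policy is proper, and Assumption 2.2 holds.

Apart from the first one, excursions from $\mathsf w$ alternate with excursions from $\{\mathsf b_0,\mathsf b_1\}$. A repair begun at age $t$ has expected cost $\Lambda\alpha^t$, where $\Lambda:=1/(1-\alpha^2)$. Let $T\le\infty$ be the age at which the strategy would begin the repair if the state remained at $\mathsf w$. Given $T$, this repair takes place with probability $z^T$. So an excursion from $\mathsf w$ and its successor have total expected cost

$$
\Lambda\bigl(1-\mathsf E[\phi(T)]\bigr),\qquad \phi(t):=z^t(1-\alpha^t),\quad\phi(\infty):=0. \tag{5.1}
$$

Taking $T=n$ shows that

$$
W^\star\le\tfrac12\Lambda\bigl(1-\phi(n)\bigr). \tag{5.2}
$$

**5.3. Lemma.** *The function $\phi$ is maximal at $n$. If $\delta\in\{1,\dots,d\}$ and $|t-n|\ge\delta$, with $t=\infty$ allowed, then*

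$$
\phi(n)-\phi(t)\ge(1-\alpha)^2\alpha^{m-1}\delta^2/540.
$$

*Proof.* We have

$$
\phi(t+1)-\phi(t)=z^t(1-z)(\Gamma\alpha^t-1).
$$

This is positive for $t<n$ and negative for $t\ge n$. We bound its three factors from below for $n-d\le t<n+d$.

For $i\ge1$,

$$
\frac{2\alpha^{1-i}}{1+\alpha}\ge1+\bigl(i-\tfrac12\bigr)(1-\alpha). \tag{5.4}
$$

Taking $i=n$ gives $1-z\le1/(n+\frac12)$. Hence $z^t\ge z^{2n}\ge1/9$.

By (2.4), $1-z\ge(1-\alpha)/\Gamma\ge(1-\alpha)\alpha^{m-1}/(2e)$.

Finally, let $1\le i\le d$. By (5.4), $\Gamma\alpha^{n-i}-1\ge i(1-\alpha)/2$. By (2.4),

$$
1-\Gamma\alpha^{n+i-1}\ge(1-\alpha^i)/2\ge i(1-\alpha)/(2e).
$$

Summing $\delta$ increments on either side of $n$ gives the claim, because $72e^2<540$. ∎

The next lemma shows that an $m$-state policy cannot time the repair accurately. Its proof uses the usual loop-erasure decomposition of a path; see [12].

**5.5. Lemma.** *Let $\omega:=(d+d^2/m)^{1/2}$. For every $m$-state policy, and every memory state at the start of an excursion from $\mathsf w$,*

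$$
\phi(n)-\mathsf E[\phi(T)]\ge\frac{(1-\alpha)^2\alpha^{m-1}\omega^2}{80\cdot540}.
$$

*Proof.* While the state remains at $\mathsf w$, the memory is a homogeneous Markov chain on $m$ points. It is stopped at time $T$, with a probability depending only on its current position.

*Step 1: reduction to a negative binomial law.* On $\{T<\infty\}$, let $i_0$ be the initial memory state. Let $i_{l+1}$ be the state following the last visit to $i_l$, unless that visit occurs at time $T$. This produces distinct states $i_0,\dots,i_k$ with $k\le m-1$, and

$$
T=k+T_0+\dots+T_k.
$$

Here $T_l$ is the length of a stretch from $i_l$ to $i_l$ that avoids $i_0,\dots,i_{l-1}$.

Condition on $(i_0,\dots,i_k)$. Path probabilities factor over the stretches, so the $T_l$ are independent. Each stretch is an arbitrary concatenation of first-return loops. Let $e_\ell$ be the total probability of the admissible first-return loops of length $\ell$ at $i_l$. Then $\sum_\ell e_\ell<1$, and

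$$
\frac1{\mathsf E[y^{T_l}]}=1+\frac{\sum_\ell e_\ell(1-y^\ell)}{1-\sum_\ell e_\ell},\qquad 0<y<1.
$$

The ratio $(1-y^\ell)/(1-y)$ is nondecreasing in $y$, so $1-(z\alpha)^\ell\le\Gamma(1-z^\ell)$. Writing $\mathsf E[z^{T_l}]=1/(1+\xi_l)$, we get

$$
\mathsf E[(z\alpha)^{T_l}]\ge1/(1+\Gamma\xi_l).
$$

Let $1+\xi$ be the geometric mean of the numbers $1+\xi_l$. The map $y\mapsto\log(1+\Gamma(e^y-1))$ is concave on $[0,\infty[$. Therefore $\prod_l(1+\Gamma\xi_l)\le(1+\Gamma\xi)^{k+1}$, and

$$
\mathsf E[\phi(T)\mid i_0,\dots,i_k]\le\frac{z^k}{(1+\xi)^{k+1}}-\frac{(z\alpha)^k}{(1+\Gamma\xi)^{k+1}}=\mathsf E[\phi(k+N)].
$$

Here $N$ is a sum of $k+1$ independent geometric variables on $\{0,1,\dots\}$, each with mean $\xi/(1-z)$.

*Step 2: the negative binomial law is spread out.* Put $r:=k+1\le m$. For some $\gamma\in[0,1[$ and all $j\ge1$, Stirling's formula gives

$$
\mathsf P(N=j)=\frac r{r+j}\binom{r+j}j(1-\gamma)^r\gamma^j\le\frac r{r+j}\sqrt{\frac{r+j}{2\pi rj}}=\frac1{\sqrt{2\pi(j+j^2/r)}}.
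$$

For $j\ge d/2$ this is at most $\sqrt{2/\pi}\,/\omega$.

Let $\delta:=\lceil\omega/4\rceil$. Since $1\le\omega\le\sqrt2\,d$, we have $\delta\le d$, $\delta-1\le d/2$ and $2\delta-1\le\omega$. Also $n-k\ge d$. So the event $|k+N-n|<\delta$ involves at most $\omega$ values of $N$, each at least $d/2$. Its probability is at most $\sqrt{2/\pi}<4/5$.

Lemma 5.3 now gives the asserted bound conditionally on $(i_0,\dots,i_k)$. It also gives the bound directly on $\{T=\infty\}$. ∎

*Proof of Theorems 3.1(ii) and 3.2(ii).* We have $\Lambda\ge1/(2(1-\alpha))$. From (2.4) and $\alpha^{-m}\ge1+m(1-\alpha)$ we get

$$
(1-\alpha)\omega^2\ge\frac14\Bigl(1+\frac1{m(1-\alpha)}\Bigr)\ge\frac1{4(1-\alpha^m)}. \tag{5.6}
$$

Apply Lemma 5.5 to each pair of excursions in (5.1), and compare with (5.2). Every $m$-state strategy then satisfies

$$
W(\pi,x)-W^\star(x)\ge\frac\Lambda2\cdot\frac{(1-\alpha)^2\alpha^{m-1}\omega^2}{80\cdot540}\ge\frac{\alpha^{m-1}}{691200\,(1-\alpha^m)}.
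$$

For a deterministic strategy, a repetition of the memory state at $\mathsf w$ forces it to wait forever. Hence $T\le m-1$ or $T=\infty$, and in either case $|T-n|\ge d$. By Lemma 5.3 with $\delta=d$ and by (2.4), its loss is at least $\alpha^{m-1}/(8640(1-\alpha))$. ∎

**5.7. Remark.** In this model the policy $f_\star^\infty$ of [6] always waits, since waiting costs nothing during the current excursion. Its average cost of recovery is $\Lambda/2$. For fixed $\alpha$ we have $\phi(n)\to1$ as $m\to\infty$, so $W^\star\to0$ by (5.2). Minimizing the cost of each excursion separately can therefore be worse than optimal by an arbitrarily large factor.

## 6. Future Work

Theorem 3.1 determines the order of the worst-case loss, but not its constant. It would be useful to know whether the worst-case loss, multiplied by $m(1-\alpha)/\tilde c$, has a limit as $\alpha\uparrow1$ and then $m\to\infty$, and whether the example of §5 is close to extremal.

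The bounds do not depend on the size of the model, which suggests an extension to the Borel spaces and unbounded costs of [6]. Lemma 3.8 uses finiteness in an essential way and would have to be replaced. Finally, our controller adapts its grid to the observed state. We do not know the worst-case loss when the memory must evolve independently of the plant.

## Appendix A. Proof of Lemma 4.5

Fix a band. We omit the state $x$ whenever it is fixed.

**Step 1: the smoothed value function.** Put $\tilde F(s):=\mathsf E[F(sZ)]$. Since $\mathsf E[Z]=1$, we have $\Psi=F-\tilde F$. By (4.2) and $\mathrm{kl}(z,1)\le(z-1)^2$,

$$
0<\Psi(s)\le s\bigl(\sqrt2/b+2/b^2\bigr)\le2s/b. \tag{A.1}
$$

Differentiating the formula

$$
\tilde F(s)=\frac{b(b+1)}{2b+1}\Bigl(s^{-b}\int_0^sr^{b-1}F(r)\,dr+s^{b+1}\int_s^\infty r^{-b-2}F(r)\,dr\Bigr)
$$

twice shows that

$$
\kappa(s):=-\tilde F''(s)=b(b+1)\Psi(s)/s^2. \tag{A.2}
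$$

We also have $\tilde F'(s)=\mathsf E[Zp(sZ)]$. Thus $\tilde F'$ is a decreasing bijection from $]0,\infty[$ onto $\mathbb R$. Since $0\le J'\le1$,

$$
\int_{\sigma/2}^\sigma\chi\le\int_{\sigma/2}^\sigma\kappa\le1+\log2<2. \tag{A.3}
$$

Let $\mu$ be the positive measure $-dp$. Fubini's theorem, applied to the formula for $\tilde F'$, gives $\kappa(s)=s^{-3}\int r^2\zeta(r/s)\,\mu(dr)$. Equivalently,

$$
\Psi(s)=\frac1{2b+1}\int\min\{r^{b+1}s^{-b},\,s^{b+1}r^{-b}\}\,\mu(dr).
$$

Hence $\Psi(s')\le\Psi(s)\exp\bigl((b+1)|\log(s'/s)|\bigr)$. For $s,s'\in[\sigma/2,\sigma]$ with $|s-s'|\le\bar\Delta$, the exponent is at most $|s-s'|/(32\bar\Delta)$. Therefore

$$
\chi(s')\le\chi(s)\Bigl(1+\frac{|s-s'|}{16\bar\Delta}\Bigr)\le2\chi(s). \tag{A.4}
$$

**Step 2: proof of (i).** After step (b) of the controller,

$$
b\chi(s_t,x_t)\Delta_t\le4,\qquad\text{and}\qquad \Delta_t=\bar\Delta\ \text{ or }\ b\chi(s_t,x_t)\Delta_t\ge1. \tag{A.5}
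$$

The mesh $\bar\Delta$ accounts for at most $64b+1$ pairs. For a smaller mesh $\Delta$, the stored point is an end of a grid cell on which $b\chi\ge1/(2\Delta)$, by (A.4) and (A.5). The number of such cells, over all meshes, is at most

$$
\int_{\sigma/2}^\sigma\ \sum_{\Delta\ge1/(2b\chi(s))}\frac1\Delta\ ds\le4b\int_{\sigma/2}^\sigma\chi\le8b,
$$

by (A.3). The total number of pairs is at most $64b+1+16b\le81b$.

**Step 3: a potential that pays for rounding.** Define

$$
\Phi(s,x):=\inf_{r>0}\mathsf E[u(rZ;s,x)],
$$

so that $0\le\Phi\le\Psi$. By (4.3), for $a=f(s,x)$,

$$
\sum_yQ(y|x,a)\Phi(\alpha s,y)\le\Phi(s,x),\qquad \sum_yQ(y|x,a)\chi(\alpha s,y)\le\chi(s,x). \tag{A.6}
$$

Consider one rounding of $s$ in the band, with a mesh satisfying (A.5). Put $v:=\mathsf E|\hat s-s|$, and note that $v\ge q(1-q)\Delta$. We claim that

$$
\mathsf E[\Phi(\hat s)]\le\Phi(s)-\lambda+256\,v/b. \tag{A.7}
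$$

To see this, write

$$
\Phi(s)=F(s)-sp(s)+G(p(s)),\qquad G(y):=\min_{r>0}\bigl(yr-\tilde F(r)\bigr).
$$

The minimizer $r(y)$ solves $\tilde F'(r)=y$, and $G''(y)=-1/\kappa(r(y))$.

Let $y\in[p(s^+),p(s^-)]$. Then $y$ is the slope of a supporting line $\ell$ of $F$ at some $s'\in[s^-,s^+]$. As in (4.2), $\ell(r)-F(r)\ge\mathrm{kl}(r,s')$. Since $r=r(y)$ minimizes $\ell-\tilde F$,

$$
\mathrm{kl}(r,s')+\Psi(r)\le\ell(r)-\tilde F(r)\le\ell(s')-\tilde F(s')=\Psi(s').
$$

If $r\le s'/2$, then $\mathrm{kl}(r,s')\ge s'(1-\log2)/2>2s'/b$, which contradicts (A.1). So $r\ge\sigma/4$. By (A.2) and (A.4),

$$
\kappa(r(y))\le16\chi(s')\le32\chi(s).
$$

Thus $G''\le-1/(32\chi(s))$ on $[p(s^+),p(s^-)]$.

The variable $p(\hat s)$ has mean $p(s)$ and variance $q(1-q)M^2$. Using (4.4) at $r=0$, we obtain

$$
\mathsf E[\Phi(\hat s)]\le\Phi(s)+\lambda-\frac{q(1-q)M^2}{64\chi(s)}.
$$

Now $M^2/(64\chi)\ge2M\Delta-64\chi\Delta^2$. Together with $\lambda\le q(1-q)M\Delta$ and $\chi\Delta\le4/b$, this proves (A.7).

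**Step 4: proof of (ii).** Fix a horizon $N$. Let $I$ be the set of times $t<\tau\wedge N$ at which the controller rounds in this band. It is an interval, and whether $t\in I$ is known before the rounding at time $t$. We may therefore sum conditional inequalities over $I$ and discard nonnegative terminal terms.

Let $I'\subseteq I$ be the set of times at which the mesh is doubled. Define the finite quantities

$$
L:=\mathsf E\sum_{t\in I}\lambda_t,\qquad V:=\mathsf E\sum_{t\in I}|\hat s_t-s_t|,\qquad S:=\mathsf E\sum_{t\in I}(1-\alpha)\hat s_t,\qquad B:=\mathsf E\sum_{t\in I'}\Delta_t.
$$

We derive four inequalities between them.

First, summing (A.6) and (A.7), and using (A.1) for the initial term, gives

$$
L\le(2\sigma+256V)/b. \tag{A.8}
$$

Second, $u(0;s,x)\le2s$ by (4.2). Summing (4.3) and (4.4) at $r=0$, where $\mathrm{kl}(0,s)=s$, gives

$$
S\le2\sigma+L. \tag{A.9}
$$

Third, consider the nonnegative quantity

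$$
\Theta:=b\chi(s,x)\Delta^2+5(\bar\Delta-\Delta).
$$

After the first execution of (b) in the band, $\Theta\le5\bar\Delta$ by (A.5). It then evolves as follows.

- A halving changes it by $-\frac34b\chi\Delta^2+\frac52\Delta<0$.
- A doubling changes it by $3b\chi\Delta^2-5\Delta<-2\Delta$, so it falls by at least the new mesh.
- A transition does not increase its mean, by (A.6).
- A rounding increases its mean by at most $v/4$, by (A.4) and (A.5).

Consequently

$$
B\le5\bar\Delta+V/4. \tag{A.10}
$$

Fourth, the estimate stays in $[\sigma/2,\sigma]$ during $I$ and decreases between roundings. Hence $\sum_{t\in I}(\hat s_t-s_t)\ge-\sigma/2$. The upward move $(\hat s_t-s_t)^+$ is at most $\bar\Delta$ at the first time of $I$, and at most $\Delta_t$ for $t\in I'$. At any other time, $\hat s_{t-1}$ is a point of the current grid lying above $s_t$, so the upward move is at most $(1-\alpha)\hat s_{t-1}$. Therefore

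$$
V\le\sigma/2+2(\bar\Delta+B+S). \tag{A.11}
$$

Inequalities (A.9)–(A.11) yield

$$
V\le\sigma+24\bar\Delta+4S\le10\sigma+4L.
$$

Substituting into (A.8), we get $L\le(2562\sigma+1024L)/b$. Since $b\ge2^{11}$, it follows that $L\le5124\,\sigma/b$. Letting $N\to\infty$ completes the proof. ∎

## References

[1] D. Abreu, D. Pearce and E. Stacchetti, *Toward a theory of discounted repeated games with imperfect monitoring*, Econometrica 58 (1990).

[2] D. Aldous and L. Shepp, *The least variable phase type distribution is Erlang*, Stochastic Models 3 (1987).

[3] D. P. Bertsekas and J. N. Tsitsiklis, *An analysis of stochastic shortest path problems*, Math. Oper. Res. 16 (1991).

[4] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat and A. Trivedi, *Social welfare under heterogeneous time preferences*, arXiv:2605.12251, 2026.

[5] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt and A. Kučera, *Markov decision processes with multiple long-run average objectives*, Log. Methods Comput. Sci. 10 (2014).

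[6] D. Chatterjee, E. Cinquemani, G. Chaloulos and J. Lygeros, *Stochastic control up to a hitting time: optimality and rolling-horizon implementation*, arXiv:0806.3008, 2008.

[7] K. Chatterjee, V. Forejt and D. Wojtczak, *Multi-objective discounted reward verification in graphs and MDPs*, Proc. LPAR, 2013.

[8] K. Chatterjee and R. Ibsen-Jensen, *Strategy complexity of finite-horizon Markov decision processes and simple stochastic games*, arXiv:1209.3617, 2012.

[9] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis and C. Wiltsche, *On stochastic games with multiple objectives*, Proc. MFCS, 2013.

[10] E. A. Feinberg and A. Shwartz, *Markov decision models with weighted discounted criteria*, Math. Oper. Res. 19 (1994).

[11] D. Krass, J. A. Filar and S. S. Sinha, *A weighted Markov decision process*, Oper. Res. 40 (1992).

[12] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

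[13] R. Morris, *Counting large numbers of events in small registers*, Comm. ACM 21 (1978).

[14] C. A. O'Cinneide, *Phase-type distributions and majorization*, Ann. Appl. Probab. 1 (1991), 219–227.

[15] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994.

[16] M. Telek, *The minimal coefficient of variation of discrete phase type distributions*, Proc. Third International Conference on Matrix-Analytic Methods in Stochastic Models, 2000.
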